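# SENSING-AWARE CLASSIFICATION WITHOUT AN OBJECT MODEL: THE MINIMAX RATE FOR EVERY LINEAR SENSOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier trained on indirect measurements faces two unknowns: the population of objects, and the instrument through which they are seen. Orten, Ishwar, Karl, Saligrama and Pien asked what prior knowledge of the instrument is worth, and studied the question for a scalar Gaussian object. We answer it for objects of bounded energy with arbitrary class distributions, seen through an arbitrary linear sensor in white Gaussian noise. Prior knowledge consists of bounds on the singular values of the sensor and an ellipsoid containing its outputs. This covers known, roughly calibrated and unknown sensors. We prove that the minimax excess misclassification probability is $\rho^{1+o(1)}$, uniformly in the dimension and the prior knowledge, where $\rho$ is given by one explicit formula. A projection-based rule attains this rate without being told the singular values. For singular values of order $j^{-\alpha}$ and $p$ measurements, knowing the sensor gives a polynomial gain exactly until the training set reaches size $p^{4\alpha+3}$. This remains true when the Bayes error is confined to any fixed attainable interval.

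*Index Terms*— Learning, classification, inverse problems, Gaussian mixtures, high-dimensional data, minimax rates

## 1. INTRODUCTION

A diagnosis made from tomographic projections concerns an object that is never observed directly. The scanner may be well understood, but there is rarely a trustworthy statistical model of the healthy and diseased populations. Orten et al. [1] proposed to classify such data without reconstructing the object, while still using what is known about the scanner. For a scalar Gaussian object and a sensing vector $\mathbf h$, they showed that projection rules reach the Bayes risk if $\mathbf h$ is known, or if it decays in a known basis. Rohban et al. [2] showed that with no such knowledge every rule is asymptotically no better than guessing when $n/p\to0$. Minimax rates for Gaussian objects of higher dimension were obtained in [3]. In all of these models the Bayes rule is linear.

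Once the object model is dropped, each class becomes a nonparametric Gaussian location mixture. Sharp density estimation rates for such mixtures are known in fixed dimension [4, 5], where there is also an abstract characterization by entropy [6]. In high dimension they are known for a bounded number of components [7]. Convex-hull arguments give general upper bounds [8], and there are efficient algorithms for means in a ball [9, 10]. To our knowledge, no matching bounds are available when the means fill a general ellipsoid, which is what a linear sensor produces, or when its axes are uncertain. Smoothness of the class densities is not by itself a promising route, since Hölder classes give only logarithmic rates for functional data [11].

We therefore study a problem with the following features:

- Any dimension and any training set size
- A linear sensor with any singular values
- Arbitrary unknown object distributions
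- Exact, partial or no knowledge of the sensor
- A bounded signal-to-noise ratio (SNR)

We determine the minimax excess risk in all of these cases, up to a subpolynomial factor. The answer separates two kinds of prior knowledge. Being told the rank or spectrum of the sensor does not improve the exponent, because one rule adapts to them. Being told which directions the sensor excites can improve it greatly. In particular, with a known sensor of tomographic type and enough measurements, classifying two arbitrary populations has the same rate, up to constants, as estimating a single signal.

Section 2 defines the problem and the rate. Section 3 proves upper and lower bounds in three scenarios. Section 4 evaluates the rate for particular sensors, and Section 5 concludes.

## 2. PROBLEM DEFINITION

There are two equally likely classes. Under class $i\in\{0,1\}$ the observation is
$$Y=HX+Z\in\mathbb R^p,\qquad X\sim\pi_i,\quad Z\sim\mathcal N(0,I),$$
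with $X$ and $Z$ independent. The laws $\pi_0,\pi_1$ are arbitrary unknown distributions on the unit ball $\mathbb B$ of $\mathbb R^p$. Only the set $H\mathbb B$ matters, so nothing is lost by taking $H$ square. We have $n$ independent training samples from each class.

Fix an SNR bound $R\ge1$. Prior knowledge is described by nonincreasing sequences $a,b$ of length $p$, with $0\le a_j\le b_j\le R$ and $a_1>0$. The sensor belongs to
$$\mathcal H(a,b)=\{H:\ s_j(H)\le a_j\ \text{for all }j,\quad HH^T\preceq \operatorname{diag}(b)^2\},$$
where $s_j$ is the $j$th largest singular value. We call $b$ the *envelope*, and write $A=\operatorname{diag}(a)$.

- If $b=a$, then $H\mathbb B\subseteq A\mathbb B$, and the problem is that of the known sensor $A$.
- If $b_j\equiv R$, the singular vectors are completely unknown.
- A calibration $\|H-H_0\|\le\zeta$ gives the envelope $b_j^2=2s_j(H_0)^2+2\zeta^2$ in the left singular basis of $H_0$.
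- The decaying sensing vector of [1] corresponds to $a=(a_1,0,\dots,0)$ and a decaying envelope.

A pair of class densities is *admissible* if it arises from one $H\in\mathcal H(a,b)$ and some $\pi_0,\pi_1$. Let $P_M^\delta$ be the misclassification probability of a rule $\delta$, and $P_M^*$ the Bayes error. Allowing randomized learning rules, we study
$$\mathcal E_n(a,b)=\inf_{\hat\delta}\ \sup_{\text{admissible pairs}}\big(\mathbb E P_M^{\hat\delta}-P_M^*\big).$$

For a multi-index $\nu\in\{0,1,\dots\}^p$ of degree $|\nu|=\sum\nu_j$, define the weight
$$w(\nu)=\frac{\prod_j(2a_j)^{\nu_j}}{\sqrt{|\nu|!}}.$$
Let $w_l$ be the $l$th largest weight. Then $1\le w_1\le\bar w:=e^{2R^2}$. Our rate is
$$\boxed{\ \rho_n(a,b)=\max_{1\le j\le p,\ l\ge1}\ \min\Big\{\frac{\theta_{jl}\,w_l}{\sqrt l},\ \sqrt{\frac{jl}{n}}\Big\},\qquad \theta_{jl}=\min\{b_j,\ a_{\min(j,l)}\}.\ }\tag{1}$$
To interpret it, picture an object with $l$ states that the sensor distinguishes with strength $w_l$. In each state the label shifts the signal by $\theta_{jl}$ in an unknown direction of $\mathbb R^j$. The first term in (1) is the resulting contrast between the classes. The second is the cost of learning $jl$ numbers.

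Constants $c,C>0$ depend only on $R$ unless stated otherwise. Put $\Lambda(\epsilon)=\log(e^e+1/\epsilon)$. The symbol $\psi(\epsilon)$ denotes a factor $\exp(C\Lambda(\epsilon)/\log\Lambda(\epsilon))$, where $C$ may change between occurrences. Thus $\psi(\epsilon)=\epsilon^{-o(1)}$, and $\psi(\epsilon/\psi(\epsilon))$ is again at most a factor $\psi(\epsilon)$. Let $K(\epsilon)$ be the least integer $K\ge0$ such that
$$\sum_{k>K}(2R)^k/\sqrt{k!}\le\epsilon/(2R).\tag{2}$$
Stirling's formula gives $K(\epsilon)\le C\Lambda(\epsilon)/\log\Lambda(\epsilon)$.

Densities and the norms $\|\cdot\|_q$ are taken with respect to the standard Gaussian measure $\gamma$. In the orthonormal Hermite basis $(h_\nu)$, the density of $\mathcal N(s,I)$ is
$$L_s(y)=e^{\langle s,y\rangle-\|s\|^2/2}=\sum_\nu\frac{s^\nu}{\sqrt{\nu!}}\,h_\nu(y).$$
Its part of degree $k$ is an isometric image of $s^{\otimes k}/\sqrt{k!}$. Hence
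$$\langle L_s,L_t\rangle=e^{\langle s,t\rangle},\qquad \|L_s-L_t\|_2\le C\|s-t\|\quad(\|s\|,\|t\|\le R).\tag{3}$$
For class densities $f_0,f_1$, define the *discriminant*
$$F=\frac{f_1-f_0}{2}=\int L_{Hx}\,d\sigma(x),\qquad\sigma=\frac{\pi_1-\pi_0}2.$$
It has mean zero, and $|\sigma|(\mathbb B)\le1$. We have
$$P_M^\delta=\tfrac12-\int F\delta\,d\gamma,\qquad P_M^*=\tfrac12-\tfrac12\|F\|_1.\tag{4}$$
In particular, the rule $\mathbf 1\{g>0\}$ has excess risk at most $\|F-g\|_1\le\|F-g\|_2$.

We use the following standard facts [12–14].

- **Poincaré inequality.** $\operatorname{Var}_\gamma g\le\|\nabla g\|_2^2$.
- **Hypercontractivity.** A polynomial $g$ of degree $k$ satisfies $\|g\|_4\le3^{k/2}\|g\|_2$.
- **Convex hulls.** Consider the image of a subset of the radius-$r$ ball of $\mathbb R^m$ under an $L$-Lipschitz map into a Hilbert space. By the Sudakov–Fernique inequality, its closed convex hull has Gaussian width at most $Lr\sqrt m$. By Sudakov's inequality, the hull contains an $\epsilon$-net of size at most $\exp(CL^2r^2m/\epsilon^2)$, with $C$ absolute.
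- **VC bound.** As $g$ ranges over a linear space of dimension $d$, the empirical frequencies of the sets $\{g>0\}$ in $n$ samples have expected maximal deviation at most $C\sqrt{d/n}$, with $C$ absolute.
- **Gilbert–Varshamov bound.** The cube $\{\pm1\}^m$ contains at least $e^{m/8}$ points at mutual Hamming distance at least $m/4$.

## 3. ANALYSIS OF SENSING-AWARE CLASSIFICATION

The main result is that (1) governs every level of prior knowledge.

**Theorem 1.** *For all $n,p,a,b$, with $\rho=\rho_n(a,b)$,*
$$\frac{\rho}{\psi(\rho)}\ \le\ \mathcal E_n(a,b)\ \le\ C\rho\,\Lambda(\rho)^{3/2}.$$
*Thus $\mathcal E_n(a,b)=\rho^{1+o(1)}$ as $\rho\to0$, uniformly in $n,p,a,b$. The upper bound is attained by a rule that does not depend on $a$.*

The two bounds are Theorems 3 and 4 below. Our rules minimize a penalized training error, for which we use the following standard guarantee.

**Lemma 1.** *Let $(\mathcal V_m)$ be a countable family of subspaces of $L^2(\gamma)$. Suppose $\kappa_m\ge\max(1,\dim\mathcal V_m)$ and $\sum_me^{-\kappa_m}\le1$. There is a rule whose expected excess risk is at most*
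$$\inf_m\big\{\operatorname{dist}(F,\mathcal V_m)+C\sqrt{\kappa_m/n}\big\},$$
*with $C$ absolute.*

*Proof:* Let $\Delta_m$ be the largest deviation between training error and true error over the rules $\mathbf 1\{g>0\}$, $g\in\mathcal V_m$. Put $\mathrm{pen}_m=C_0\sqrt{\kappa_m/n}$. For a large absolute $C_0$, the VC bound and the bounded differences inequality give
$$\Pr(\Delta_m>\mathrm{pen}_m+t)\le e^{-\kappa_m-nt^2}.$$
So $\mathbb E\sup_m(\Delta_m-\mathrm{pen}_m)_+\le n^{-1/2}$. Minimize training error plus $\mathrm{pen}_m$ over $m$ and $g$, to within $n^{-1/2}$. For every $m$, the expected excess risk is then at most $\operatorname{dist}(F,\mathcal V_m)+2\,\mathrm{pen}_m+3n^{-1/2}$. ■

The weights enter through a factorization. Let $Wh_\nu=w(\nu)h_\nu$ and $\Psi(x)=\sum_\nu\sqrt{|\nu|!/\nu!}\,(x/2)^\nu h_\nu$. The part of $\Psi(x)$ of degree $k$ is an isometric image of $2^{-k}x^{\otimes k}$. Since $\sum4^{-k}<4$ and $\sum k^24^{-k}<1$, for $x,x'\in\mathbb B$ we have
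$$L_{Ax}=W\Psi(x),\qquad\|\Psi(x)\|_2\le2,\qquad\|\Psi(x)-\Psi(x')\|_2\le\|x-x'\|.\tag{5}$$

### Scenario 1: Sensor known

Here $H=A$. The effective number of parameters at accuracy $\epsilon$ is
$$D_a(\epsilon)=\#\{(j,l):a_jw_l\ge\epsilon\sqrt l\}.$$

**Theorem 2.** *Let $\epsilon>0$ and $D=D_a(\epsilon)$. The following hold with $C$ absolute.*

*a) There is a family of at most $e^{CD}$ subspaces, each of dimension at most $4D$, such that every discriminant of the sensor $A$ is within $2\epsilon$ of one of them.*

*b) $\mathcal E_n(a,a)\le2\epsilon+C\sqrt{D/n}$.*

*Proof:* a) For $m=1,2,4,\dots\le p$, let $J_m=\{j\le p:m\le j<2m\}$. Let $F_m$ collect the Hermite terms of $F$ whose multi-index has its last nonzero entry in $J_m$. Then $F=\sum_mF_m$ is an orthogonal decomposition.

For $j\in J_m$, define
$$T_m(e_j\otimes h_\mu)=h_{\mu+e_j}/\sqrt{\mu_j+1}$$
if $\mu$ is supported on $\{1,\dots,j\}$, and $T_m(e_j\otimes h_\mu)=0$ otherwise. Distinct basis vectors have orthogonal images of norm at most one, so $T_m$ is a contraction. Comparing coefficients gives
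$$F_m=T_m\int Ax_{J_m}\otimes W\Psi(x_{<2m})\,d\sigma(x),$$
where a subscript on $x$ indicates the coordinates retained.

Let $l_j=\#\{l:a_jw_l\ge\epsilon\sqrt l\}$. This sequence is nonincreasing and sums to $D$, so $\sum_m ml_m\le2D$, the sum being over dyadic $m$. For a given $m$, split $W=W'+W''$, where $W'$ retains the $l_m$ largest weights. Then
$$a_m\|W''\|\le\epsilon\sqrt{l_m+1}.$$

The contribution of $W'$ to $F_m$ lies in a fixed space of dimension at most $ml_m$. The contribution of $W''$ lies in $t_m\mathcal K_m$. Here $t_m=\int\|x_{J_m}\|\,d|\sigma|$, and $\mathcal K_m$ is the closed convex hull of the vectors
$$T_m\big(Au\otimes W''\Psi(v)\big),\qquad u,v\in\mathbb B,\quad u=u_{J_m},\quad v=v_{<2m}.$$
The sign of $\sigma$ is absorbed into $u$. By Cauchy–Schwarz, $\sum_mt_m^2\le1$.

If $l_m=0$, then $\{0\}$ is a $2\epsilon$-net of $\mathcal K_m$. Otherwise, by (5), the displayed vector is a $5\epsilon\sqrt{l_m}$-Lipschitz function of $(u,v)$, which lies in a ball of radius $\sqrt2$ in $\mathbb R^{3m}$. Hence $\mathcal K_m$ contains a $2\epsilon$-net of size at most $e^{Cml_m}$.

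For each choice of one point from every net, take the span of those points and the fixed spaces. This gives at most $e^{CD}$ spaces, of dimension at most $2\sum_m ml_m\le4D$. The errors for different $m$ are orthogonal, so one of these spaces is within $(\sum_m4\epsilon^2t_m^2)^{1/2}\le2\epsilon$ of $F$.

b) If $D=0$, then $\|F\|_2\le2\epsilon$ and any rule suffices. Otherwise apply Lemma 1 with every $\kappa$ equal to $CD$. ■

### Scenario 2: Only the envelope known

This scenario includes "nothing known", where $b_j\equiv R$. Learning all of $H$ would be too expensive. We show instead that the discriminant depends, up to a small error, on few directions. Bounding the error of a projection through the gradient and the Poincaré inequality is the idea of active subspaces [15]. What we need in addition is the right number of directions.

**Lemma 2.** *Suppose $s_j(H)\le a_j$ for all $j$. Let $P$ be the orthogonal projection onto a subspace $E$, with $\|PH\|\le\beta$. Let $r\ge0$ be an integer such that either $r\ge\dim E$ or*
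$$\min(\beta,a_{r+1})\,w_{r+1}\le\epsilon\sqrt{r+1}.$$
*For every discriminant $F$ of $H$ there is a subspace $V\subseteq E$ with $\dim V\le3r$ and $\|(P-P_V)\nabla F\|_2\le2\epsilon$.*

*Proof:* If $r\ge\dim E$, take $V=E$. Otherwise write $H=OA\Gamma$, with $O$ orthogonal and $\|\Gamma\|\le1$. By (5), $L_{Hx}=\mathcal OW\Psi(\Gamma x)$, where $\mathcal O$ is the unitary operator on $L^2(\gamma)$ induced by $O$.

Identify vector-valued functions with Hilbert–Schmidt operators from $L^2(\gamma)$ to $\mathbb R^p$. Since $\nabla L_s=sL_s$,
$$P\nabla F=(PH)\,G\,W\mathcal O^*,\qquad G=\int x\otimes\Psi(\Gamma x)\,d\sigma(x).$$
The nuclear norm of $G$ is at most $2$.

Remove the $r$ leading singular components from $PH$, and then from $W$. This changes the product by an operator of rank at most $2r$. The remainder has nuclear norm at most
$$2\min(\beta,a_{r+1})w_{r+1}\le2\epsilon\sqrt{r+1}.$$
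Now remove the $r$ leading singular components of the remainder. Any nonincreasing nonnegative sequence satisfies $\sum_{i>r}s_i^2\le(\sum_is_i)^2/(r+1)$, so what is left has Hilbert–Schmidt norm at most $2\epsilon$. Take $V$ to be the range of the total operator removed. It lies in $E$ and has dimension at most $3r$. ■

**Theorem 3.** *There is a rule, depending only on $b,n,R$, with the following property. For every $a$, its expected excess risk on every pair admissible for $\mathcal H(a,b)$ is at most $C\rho\Lambda(\rho)^{3/2}$, where $\rho=\rho_n(a,b)$.*

*Proof:* The claim is trivial if $\rho>1/4$. Also $\rho\ge\min(a_1,n^{-1/2})$. So if $\rho<n^{-1/2}$, every rule has excess risk at most $\|F\|_2\le Ca_1\le C\rho$, by (3).

In the remaining case choose a power of two $\epsilon\in(\rho,2\rho]$. Put $N=n\epsilon^2\ge1$ and $\Lambda=\Lambda(\epsilon)$. By (1),
$$\theta_{jl}w_l\ge\epsilon\sqrt l\quad\Longrightarrow\quad jl\le N.\tag{6}$$
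Since $a_j\le\theta_{jl}$, it follows that
$$D_a(\epsilon)\le\sum_{l\le(R\bar w/\epsilon)^2}N/l\le C_1N\Lambda.\tag{7}$$

*Projection.* Put the coordinates with $b_j\le\epsilon/\bar w$ in one block. Lemma 2 applies to it with $r=0$, because $\|PH\|$ is at most the largest $b_j$ in any coordinate block. Divide the other coordinates into $B\le C\Lambda$ consecutive blocks, on each of which $b_j$ varies by a factor of at most two.

Let $j_i$ be the last index of block $i$, and put
$$r_i=\#\{l\le j_i:\theta_{j_il}w_l\ge\epsilon\sqrt l\}.$$
The indices counted form an initial segment. So either $r_i=j_i$, or the inequality fails at $l=r_i+1\le j_i$. In both cases Lemma 2 applies with $\beta=2b_{j_i}$ and accuracy $2\epsilon$. It gives a subspace $V_i$ of the block, of dimension $d_i\le\min(3r_i,j_i)$. By (6),
$$d_i^2\le j_id_i\le3N.\tag{8}$$

Let $V=\bigoplus_iV_i$, of dimension $r\le B\sqrt{3N}$. Averaging $F$ over the directions of $V^\perp$ gives $F_V=\int L_{P_VHx}\,d\sigma$. The Poincaré inequality in those directions yields
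$$\|F-F_V\|_2\le\|P_{V^\perp}\nabla F\|_2\le4\epsilon\sqrt{B+1}.$$

*Discretization.* Let $U$ be a block diagonal $p\times r$ matrix whose columns form an orthonormal basis of $V$. The singular value decomposition of $U^TH$ gives
$$P_VH=UO\operatorname{diag}(a')\Gamma,$$
where $O$ is an $r\times r$ orthogonal matrix, $a_j'\le a_j$ and $\|\Gamma\|\le1$.

The $u\times v$ matrices with orthonormal columns contain an $\epsilon$-net in operator norm of size at most $(3/\epsilon)^{uv}$. Replace $O$ and each block of $U$ by net points, obtaining $\tilde O$ and $\tilde U$. Round $a'$ down to multiples of $\epsilon$, obtaining $\tilde a$. Each signal moves by at most $(2R+1)\epsilon$. By (3), $F_V$ is within $C\epsilon$ of
$$y\mapsto\tilde F(\tilde O^T\tilde U^Ty),$$
where $\tilde F$ is a discriminant of the $r$-dimensional sensor $\operatorname{diag}(\tilde a)$.

Composition with $\tilde O^T\tilde U^T$ preserves Gaussian $L^2$ norms. Also $D_{\tilde a}(\epsilon)\le D_a(\epsilon)$. By Theorem 2a and (7), $F$ is therefore within $C\epsilon\sqrt\Lambda$ of one of the spaces of that theorem, composed with $\tilde O^T\tilde U^T$. Its dimension is at most $CN\Lambda$.

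*The rule.* Collect all spaces that arise in this way, using all dimensions that satisfy (8), all net points, and all rounded sequences $\tilde a$ with entries at most $R$ and $D_{\tilde a}(\epsilon)\le C_1N\Lambda$. This collection depends only on $b,n,R,\epsilon$. The logarithm of its size is at most
$$B\log(3N+1)+(3BN+3B^2N)\log\frac3\epsilon+B\sqrt{3N}\log\Big(1+\frac R\epsilon\Big)+CN\Lambda\le C_2N\Lambda^3,$$
where we take $C_2$ large enough that the right side also bounds the dimensions.

Give each space the value $\kappa=(C_2+1)N\Lambda^3$, and take the union over all powers of two $\epsilon\in[n^{-1/2},1/2]$. Then $\sum e^{-\kappa}\le\sum_\epsilon e^{-\Lambda(\epsilon)}\le1$. Lemma 1 gives a rule that is independent of $a$ and has excess risk at most $C\epsilon\sqrt\Lambda+C\epsilon\Lambda^{3/2}$. ■

### Scenario 3: Envelope and singular values known

We now show that knowing $a$ as well cannot improve the exponent. Draw an admissible pair from a prior, and let $\hat f_0,\hat f_1$ be the posterior means of the densities given the training data. By (4),
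$$\mathcal E_n(a,b)\ge\tfrac14\big(\mathbb E\|f_1-f_0\|_1-\mathbb E\|\hat f_1-\hat f_0\|_1\big).\tag{9}$$
We first apply this to a single random direction, as in [2].

**Lemma 3.** *For every $j\le p$, $\ \mathcal E_n(a,b)\ge c\min\{a_1,b_j,\sqrt{j/n}\}$.*

*Proof:* Let $t=\min\{a_1,b_j,\sqrt{j/n}\}/(8R)$ and $s=nt^2/j$. Then $t^2,s\le1/64$. Draw $u$ uniformly from $\{\pm j^{-1/2}\}^j$ in the first $j$ coordinates. The pair $f_0=1$, $f_1=L_{tu}$ is admissible, with $H=tuu^T$, and $\|f_1-f_0\|_1\ge t/2$.

The posterior mean $\hat u$ has coordinates $j^{-1/2}\tanh\zeta_i$, where $\zeta_i\sim\mathcal N(\pm s,s)$ given $u$. So $\mathbb E\|\hat u\|^2\le s+s^2\le2s$. Apply (3) to two independent posterior draws, and use $e^x\le1+x+x^2$ for $|x|\le1$. This gives
$$\|\hat f_1-1\|_2^2\le t^2\|\hat u\|^2+t^4.$$
Thus $\mathbb E\|\hat f_1-\hat f_0\|_1\le t\sqrt{3/64}<t/4$. By (9), $\mathcal E_n\ge t/16$. ■

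A packing of densities makes estimation hard, but a classifier only needs to find a sign. Yang [16] related the two tasks for classes of regression functions under entropy assumptions. We need a nonasymptotic version for an arbitrary packing, since our model is not convex. The device is a prior that maximizes entropy minus a multiple of the logarithm of the variance.

**Lemma 4.** *Let $\mathcal G$ be a finite set of at least two densities, any two of which form an admissible pair. Suppose distinct members are at $L^2$ distance at least $\eta$. With $M=\log|\mathcal G|$,*
$$\mathcal E_n(a,b)\ge\min\{\eta,\sqrt{M/n}\}/\psi(\eta).$$

*Proof:* *Comparison of norms.* Let $g$ be the difference of two distinct members, and $g_k$ its part of degree $k$. Then $\|g_k\|_2\le\min\{\|g\|_2,2R^k/\sqrt{k!}\}$. With $K=K(\eta)$, hypercontractivity and (2) give
$$\|g\|_4\le\sum_k3^{k/2}\|g_k\|_2\le3^{K+1}\|g\|_2+\eta\le(3^{K+1}+1)\|g\|_2.$$
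Hölder's inequality gives $\|g\|_2^3\le\|g\|_1\|g\|_4^2$. Therefore
$$\|g\|_2\le\psi_0\|g\|_1,\qquad\psi_0=(3^{K+1}+1)^2\le\psi(\eta).\tag{10}$$
Comparisons of this kind in fixed dimension are studied in [6, 17].

*Choice of prior.* Let $\Pi$ be a distribution on $\mathcal G$ with mean $\bar f$, and let $f,f'$ be independent draws from it. Define
$$v(\Pi)=\eta^2+\mathbb E\|f-\bar f\|_2^2,\qquad m(\Pi)=\mathbb E\|f-f'\|_2.$$
Since $\|f\|_2^2\le e^{R^2}$, the values of $\log v(\Pi)$ lie in an interval of length $C_3\Lambda(\eta)$, for some $C_3\ge1$. Put $\beta=M/(10C_3\Lambda(\eta))$.

We claim that some $\Pi$ satisfies
$$m\ge\sqrt v/9,\qquad\mathbb E\big\|\mathbb E[f\mid\mathcal D]-\bar f\big\|_2^2\le\frac{2v}{\beta}\,I(f;\mathcal D)\tag{11}$$
for every observation $\mathcal D$, where $I$ is mutual information.

If $\beta<1$, take the uniform distribution on two members, at distance $\Delta\ge\eta$. Then $m=\Delta/2$ and $\Delta^2/4\le v\le5\Delta^2/4$. Pinsker's inequality bounds the expectation in (11) by $\Delta^2I/2\le2vI$, so the claim holds.

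If $\beta\ge1$, let $\Pi$ maximize $\operatorname{Ent}(\Pi)-\beta\log v(\Pi)$, where $\operatorname{Ent}$ is Shannon entropy. Comparison with the uniform distribution gives $\operatorname{Ent}(\Pi)\ge0.9M$, and $M\ge10$. An atom of mass above $1/2$ would force $\operatorname{Ent}(\Pi)\le\log2+M/2$. So there is no such atom, and $m\ge\eta/2$.

Let $v_{\mathcal D}$ be the value of $v$ at the posterior given $\mathcal D$. Comparing $\Pi$ with each posterior and averaging gives
$$I(f;\mathcal D)\ge\beta\,\mathbb E\log(v/v_{\mathcal D}).\tag{12}$$
Now $\log x\ge1-1/x$, and $v-\mathbb Ev_{\mathcal D}=\mathbb E\|\mathbb E[f\mid\mathcal D]-\bar f\|_2^2$. This proves the second part of (11).

For the first part, let $\mathcal D$ be the indicator of $\Omega=\{\|f-\bar f\|_2\le2m\}$. By Jensen's and Markov's inequalities, $\Pr(\Omega)\ge1/2$. Also $v_\Omega\le\eta^2+4m^2\le8m^2$. Since $\Pr(\Omega^c)v_{\Omega^c}\le v$, the complement contributes at least $-1/e$ to the expectation in (12). As $I\le\log2$ and $\beta\ge1$,
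$$\Pr(\Omega)\log(v/v_\Omega)\le\log2+1/e.$$
Hence $v\le9v_\Omega\le72m^2$, which proves the claim.

*The classification problem.* For $0<t\le\eta/2$, put $\lambda=t/\sqrt v\le1/2$ and
$$f_1=1+\lambda(f-1),\qquad f_0=1+\lambda(f'-1).$$
This pair is admissible, since we have only mixed in the object $X=0$. By (10) and (11),
$$\mathbb E\|f_1-f_0\|_1\ge t/(9\psi_0).$$

The mean of $f_1$ is at least $1/2$ everywhere. Bounding relative entropy by $\chi^2$, the training data carry information at most $2n\lambda^2v=2nt^2$ about $f$. The same holds for $f'$. By (11),
$$\mathbb E\|\hat f_1-\hat f_0\|_1\le2\lambda\sqrt{4vnt^2/\beta}=4t^2\sqrt{n/\beta}.$$
Choose $t=\min\{\eta/2,\ \sqrt{\beta/n}/(72\psi_0)\}$. Then (9) gives $\mathcal E_n\ge t/(72\psi_0)$, which proves the lemma. ■

**Theorem 4.** *With $\rho=\rho_n(a,b)$, we have $\mathcal E_n(a,b)\ge\rho/\psi(\rho)$.*

*Proof:* Let $(j,l)$ attain the maximum in (1), and put $\theta=\theta_{jl}$. Then
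$$\theta w_l\ge\rho\sqrt l,\qquad jl\ge n\rho^2.$$
If $l\le2$, then $\min(a_1,b_j)\ge\rho/\bar w$ and $j\ge n\rho^2/2$, so Lemma 3 suffices. Assume $l\ge3$. We choose a set $J$ of coordinates and a set $\mathcal N$ of $q$ multi-indices of weight at least $w_l$.

*Case 1: $j\le l$.* Take $q=l$, $J=\{1,\dots,j\}$, and any such $\mathcal N$. Here $\theta=a_j$.

*Case 2: $j>l$.* Take $q=\lfloor l/3\rfloor$ and $J=\{q+1,\dots,j\}$. Here $\theta=\min(b_j,a_l)$. Choose the members of $\mathcal N$ to be supported on $\{1,\dots,q\}$. This is clearly possible if all multi-indices of weight at least $w_l$ have such support. If one does not, move all its mass beyond coordinate $q$ to coordinate $1$, or $2$, and so on up to $q$. This gives $q$ distinct multi-indices without lowering the weight.

In both cases
$$\theta w(\nu)\ge\rho\sqrt q\quad(\nu\in\mathcal N),\qquad q|J|\ge n\rho^2/8.\tag{13}$$

*Admissibility.* Fix any $2q$ unit vectors supported on $J$. Consider the signals
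$$\tfrac12(Ax\pm\theta u),\tag{14}$$
where $u$ is one of these vectors and $x\in\mathbb B$. In Case 2, require also that $x$ be supported on $\{1,\dots,q\}$. All these signals lie in $H\mathbb B$ for a single $H\in\mathcal H(a,b)$. In Case 1, take $H=A$. In Case 2, take
$$H=\operatorname{diag}(a_1,\dots,a_q,0,\dots,0)+\theta P,$$
where $P$ projects onto the span of the $2q$ vectors. The singular value constraints hold because $\theta\le a_l\le a_{3q}$. The envelope constraint holds because $\theta\le b_j$.

*A cube of differences.* Let $K=K(\rho)$. By (13), each $\nu\in\mathcal N$ has weight at least $\rho/R$, so $|\nu|\le K$ by (2). Choose $\mathcal N'\subseteq\mathcal N$ of size at least $q/(K+1)$ whose members have a common degree $k$. Let
$$\mathcal M=\{\nu+e_i:\nu\in\mathcal N',\ i\in J\}.$$
Each element has at most $k+1$ such representations, so
$$|\mathcal M|\ge q|J|/(K+1)^2.\tag{15}$$

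Fix $\tau\in\{\pm1\}^{\mathcal M}$. For $\nu\in\mathcal N'$, define
$$u_\nu=|J|^{-1/2}\sum_{i\in J}\tau_{\nu+e_i}e_i,\qquad v_0=\theta u_\nu/2.$$
Let $v_1,\dots,v_k$ consist of $\nu_i$ copies of $a_ie_i/(2\sqrt{k\nu_i})$ for each $i$ with $\nu_i>0$. Draw $\nu$ uniformly from $\mathcal N'$, draw independent uniform signs $\xi_0,\dots,\xi_k$, and put $S=\sum_t\xi_tv_t$. This signal has the form (14), with $|x_i|\le\sqrt{\nu_i/k}$ on the support of $\nu$ and $x_i=0$ elsewhere.

Let $f_\tau^\pm$ be the density of $S+Z$ conditional on $\xi_0\cdots\xi_k=\pm1$. Each such density uses at most $q$ vectors $u_\nu$. So any two of them, even for different $\tau$, form an admissible pair.

The Hermite coefficient of $f_\tau^+-f_\tau^-$ at $\mu$ is $2\,\mathbb E[\xi_0\cdots\xi_kS^\mu]/\sqrt{\mu!}$. For fixed $\nu$, the polarization identity reads
$$\sum_{|\mu|=k+1}\mathbb E_\xi[\xi_0\cdots\xi_kS^\mu]\frac{z^\mu}{\mu!}=\prod_{t=0}^k\langle v_t,z\rangle.$$
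Thus the coefficient at $\mu\in\mathcal M$ equals $\tau_\mu c_\mu$, where (with $0^0=1$)
$$c_\mu=\frac{\theta\sqrt{\mu!}}{|\mathcal N'|\sqrt{|J|}}\sum_{\substack{\nu\in\mathcal N',\ i\in J\\ \nu+e_i=\mu}}\frac{a^\nu}{2^kk^{k/2}\prod_r\nu_r^{\nu_r/2}}.$$
This number does not depend on $\tau$. Keep one term of the sum, and use $\mu!\ge\nu!$, the bound $m!\ge(m/e)^m$, and (13). We obtain
$$c_\mu\ge\frac{\theta w(\nu)}{(4e)^k\,q\sqrt{|J|}}\ge\frac{\rho}{(4e)^K\sqrt{q|J|}}.\tag{16}$$

*The packing.* Let $\tau$ range over a Gilbert–Varshamov code. By (15) and (16), the functions $f_\tau^+-f_\tau^-$ are at mutual $L^2$ distance at least
$$4\eta:=\frac{\rho}{(4e)^K(K+1)}.$$
Let $\mathcal G$ be a maximal $\eta$-separated subset of the densities $f_\tau^\pm$. Each $f_\tau^\pm$ is at distance less than $\eta$ from a member of $\mathcal G$. Distinct codewords must therefore be assigned distinct ordered pairs of members, so $|\mathcal G|^2\ge e^{|\mathcal M|/8}$. By (13) and (15),
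$$\log|\mathcal G|\ge\frac{n\rho^2}{128(K+1)^2}.$$
Since $\eta\ge\rho/\psi(\rho)$, Lemma 4 completes the proof, and with it the proof of Theorem 1. ■

### Holding the difficulty fixed

The hard problems above have Bayes error close to $1/2$, whereas [1, 2] keep the Bayes error away from $1/2$. One direction of the sensor is enough to arrange this. Let $Q$ be the standard normal tail function. By convexity of total variation, every admissible Bayes error lies in $[Q(a_1),1/2]$. Suppose $a_2>0$, and let $a^-,b^-$ denote $a,b$ with their first entries deleted.

**Theorem 5.** *Fix a nonempty open interval $\mathcal I\subset(Q(a_1),1/2)$ and an integer $k\ge1$. The minimax excess risk over admissible pairs with $P_M^*\in\mathcal I$ is at least*
$$c\,\mathcal E_n(a^-,b^-)^{1+1/k},$$
*where $c>0$ depends only on $a_1,\mathcal I,k$.*

*Proof:* Constants in this proof depend on $a_1,\mathcal I,k$. Choose $0<s_0<s_1<\dots<s_k<a_1$ and $\kappa>0$ with $[Q(s_0)-2\kappa,Q(s_0)+2\kappa]\subset\mathcal I$. In one dimension, consider
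$$g=(1-2\kappa)(L_{s_0}-L_{-s_0})+\kappa\sum_{i=1}^kc_i(L_{s_i}-1).$$
Require $g$ and its first $k-1$ derivatives to vanish at a point $y_*$. This is a linear system in the unknowns $\kappa c_iL_{s_i}(y_*)$. As $y_*\to\infty$, its matrix tends to the invertible Vandermonde matrix $(s_i^m)$, and its right side is $O(e^{s_0y_*})$. Hence the solution has $c_i\to0$. Fix $y_*$ so that $\sum|c_i|\le1$, and define the mixture densities
$$q_1=1+\sum_{c_i>0}c_i(L_{s_i}-1),\qquad q_0=1+\sum_{c_i<0}|c_i|(L_{s_i}-1).$$

Let $f_0,f_1$ be admissible for a sensor $H'\in\mathcal H(a^-,b^-)$, with discriminant $F$. For $y=(y_1,y')$, put
$$\tilde f_i(y)=(1-2\kappa)L_{(2i-1)s_0}(y_1)+\kappa q_i(y_1)+\kappa f_i(y').$$
This pair is admissible for the sensor $a_1\oplus H'$. Its Bayes error is within $2\kappa$ of $Q(s_0)$, and its discriminant is $g(y_1)/2+\kappa F(y')$.

Let $\hat\delta$ be a learning rule for the new problem, and let $\Omega=[y_*,y_*+\omega]$ with $\omega\le1$. We obtain a rule for the original problem as follows. Simulate the new training data from the original data, draw $y_1$ from $\gamma$ conditioned on $\Omega$, and output $\hat\delta(y_1,y')$. Call its expected excess risk $\Delta$.

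On $\Omega$ we have $|g|\le C\omega^k$, with $C\ge1$. By (4), replacing $\hat\delta$ by $\mathbf 1\{F(y')>0\}$ whenever $y_1\in\Omega$ lowers its expected error by at least
$$\gamma(\Omega)\,(\kappa\Delta-C\omega^k).$$
This is therefore a lower bound on the excess risk of $\hat\delta$. The supremum of $\Delta$ over the original pairs is at least $\mathcal E_n(a^-,b^-)$. Choose $\omega$ so that $C\omega^k=\kappa\mathcal E_n(a^-,b^-)/2$, and use $\gamma(\Omega)\ge c\omega$. ■

## 4. EXAMPLES

We first identify exactly which prior knowledge permits the Bayes risk to be reached. Set $b_j=0$ for $j>p$.

**Corollary 1.** *Consider a sequence of problems with $n\to\infty$, with $R$ fixed and $a_1$ bounded away from zero. Then $\mathcal E_n(a,b)\to0$ if and only if $b_{\lceil tn\rceil}\to0$ for every $t>0$.*

*Proof:* By Theorem 1, $\mathcal E_n\to0$ if and only if $\rho\to0$. The pair $(\lceil tn\rceil,1)$ in (1) shows that the condition is necessary. Conversely, suppose $\rho\ge\epsilon>0$ along a subsequence. The maximizing pair then has $l\le(R\bar w/\epsilon)^2$, $\ j\ge n\epsilon^2/l$ and $b_j\ge\epsilon/\bar w$, which violates the condition. ■

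Decay in a known basis, which sufficed for a scalar object in [1], thus suffices for every rank and every bounded object distribution. The rate, however, depends on both sequences.

**Corollary 2.** *Let $a_j\asymp j^{-\alpha}$ with $\alpha>0$, and let $n=\lceil p^\vartheta\rceil$ for a fixed $\vartheta>0$. As $p\to\infty$, the minimax excess risk is as follows, up to factors $n^{o(1)}$.*

| Training size | Sensor known ($b=a$) | Singular vectors unknown ($b\equiv R$) |
|---|---|---|
| $n\le p$ | $n^{-\alpha/(2\alpha+1)}$ | $1$ |
| $p\le n\le p^{2\alpha+1}$ | $n^{-\alpha/(2\alpha+1)}$ | $(p/n)^{(4\alpha+1)/(8\alpha+4)}$ |
| $p^{2\alpha+1}\le n\le p^{4\alpha+3}$ | $(p/n^{2\alpha+1})^{1/(4\alpha+4)}$ | $(p/n)^{(4\alpha+1)/(8\alpha+4)}$ |
| $n\ge p^{4\alpha+3}$ | $(p/n^{2\alpha+1})^{1/(4\alpha+4)}$ | $(p/n^{2\alpha+1})^{1/(4\alpha+4)}$ |

*For fixed $a_1$, the table is unchanged if the Bayes error is restricted to any nonempty open subinterval of $(Q(a_1),1/2)$. Without that restriction, $\mathcal E_n(a,a)\asymp n^{-\alpha/(2\alpha+1)}$ up to constants for all $n\le p^{2\alpha+1}$.*

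*Proof:* Constants may now depend on the stated parameters. For $0<\alpha'<\alpha$ and $q=1/\alpha'$,
$$\sum_\nu w(\nu)^q\le\sum_k(k!)^{-q/2}\Big(\sum_j(2a_j)^q\Big)^k\le C_{\alpha'}.$$
So $w_l\le C_{\alpha'}l^{-\alpha'}$.

For the reverse bound, note that only $l\le Cn$ matters in (1), because $\rho\ge cn^{-1/2}$. Fix an integer $k>\vartheta$, and put $m=\lceil(k!\,l)^{1/k}\rceil$, which is at most $p$ for large $p$. There are at least $m^k/k!\ge l$ multi-indices of degree $k$ on the first $m$ coordinates, and each has weight at least $cl^{-\alpha}$. Thus $w_l=l^{-\alpha}n^{o(1)}$ in the relevant range.

Write $N=jl$. Up to $n^{o(1)}$, the first term in (1) is $N^{-\alpha}l^{-1/2}$ for the known sensor, and
$$\max\{N^{-\alpha}l^{-1/2},\ l^{-2\alpha-1/2}\}$$
for unknown singular vectors. For fixed $N$ both decrease in $l$, so we may take $l\asymp\max(1,N/p)$. Equating them with $\sqrt{N/n}$ gives the table. Deleting the first entries of $a,b$ does not change this calculation. So Theorem 5, with $k$ arbitrarily large, gives the statement about the Bayes error.

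Finally, taking $\alpha'>\alpha-1/2$,
$$D_a(\epsilon)\le C\sum_l\Big(\frac{w_l}{\epsilon\sqrt l}\Big)^{1/\alpha}\le C\epsilon^{-1/\alpha}.$$
Theorem 2b with $\epsilon=n^{-\alpha/(2\alpha+1)}$ gives the last upper bound. Lemma 3 with $j=\lceil n^{1/(2\alpha+1)}\rceil$ matches it. ■

The rate $n^{-\alpha/(2\alpha+1)}$ is the classical root-mean-square rate for estimating one signal in $A\mathbb B$ from $n$ noisy copies [18]. In this regime, complete ignorance of the object distributions costs only a constant factor.

The Radon transform on a disk, with the usual weighted norm on sinograms, has singular values of order $j^{-1/4}$ [19]. Suppose its leading $p$ modes are measured. With the sensor known, the excess risk is of order $n^{-1/6}$ for $n\le p^{3/2}$. With its singular vectors unknown, the rate is $(p/n)^{1/3}$ for $p\le n\le p^4$. Training data make up for the missing knowledge of the sensor only at $n=p^4$.

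## 5. CONCLUSIONS

We determined the minimax rate of sensing-aware classification for arbitrary bounded objects, for every linear sensor, and for a family of priors running from exact knowledge of the sensor to none. One formula describes all of these cases. A rule that selects a projection and classifies the projected data attains the rate while adapting to the spectrum of the sensor. Knowledge of the directions that the sensor excites can be worth a polynomial factor, which we computed for sensors of tomographic type.

The general bounds differ by a subpolynomial factor, and the penalized rules are not claimed to be computationally efficient. We have also assumed a known noise level and bounded objects. The unbounded Gaussian object of [1] is therefore not literally a special case, and the rate for general objects with Gaussian tails is not addressed here.
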